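# Causal Inference on Time Series using Gaussian Noise instead of Smooth Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be identifiable and yet impossible to establish from finite data. We determine when it can be established, for fully observed structural equation models in which every variable receives independent additive Gaussian noise of known variance. The mechanisms have a known bound and are otherwise arbitrary measurable functions.

(1) *Theoretical:* Consider stationary time series with a finite set $L$ of admissible lags. We ask for a procedure that eventually finds every edge and has probability at most $\alpha$ of ever reporting a false one. It exists for every number of series if and only if no lag is a sum of two or more lags, or all lags lie in one nonzero residue class modulo some integer. It thus exists for $L=\{1\}$, $\{2,3\}$ and $\{1,12\}$, but not for $\{1,2\}$ or $\{0,1\}$. For iid data from a known finite DAG, and interventions that keep the Gaussian noise, every causal effect has minimax error $n^{-1/2+o(1)}$ in a weak norm, or has no uniformly consistent estimator. The first case occurs exactly when the effect would remain identifiable if any two nodes with a common parent were confounded.

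(2) *Practical:* For first-order series with such noise we give an explicit test. Its finite-sample validity needs no regression, no mixing and no bound on the mechanisms.

## 1 Introduction

We observe $d$ time series. Each value is a function of the values at lags $\ell\in L$ and of independent noise. Peters, Janzing and Schölkopf (2012) call such a model a TiMINo and give conditions under which its graph is identifiable. Their algorithm is designed to stay undecided rather than give a wrong answer. They point out two obstacles: the regression functions must be estimable from dependent data, and small samples can still produce wrong conclusions. We ask when the probability of a wrong conclusion can be bounded at every sample size, without assuming that the mechanisms can be fitted.

The hardness of conditional independence testing (Shah and Peters, 2020) suggests that it never can. In a time series, however, the variables on which we condition are themselves outputs of noisy equations, and their noise can take the place of smoothness assumptions. Whether it does depends on the shape of the full time graph.

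Sections 2 and 3 recall earlier work on iid data and on time series. Section 4 contains the two main results, both for fully observed models with bounded measurable mechanisms and Gaussian noise of known variance. Theorem 1 characterizes the lag sets for which one stationary trajectory certifies the graph. Theorem 2 characterizes the effects of noise-preserving interventions in a finite DAG that iid data can estimate uniformly. Section 5 gives an explicit method for order one, and Section 6 gives examples. All proofs are in the appendix.

## 2 Causal inference on iid data: known limits

### 2.1 Continuous conditioning variables

Shah and Peters (2020), following Bergsma (2004), show that a conditional independence test valid for all continuous distributions has no power against any alternative. Their proof hides information in remote digits of the conditioning variable. Robins and Ritov (1997) prove a corresponding impossibility for estimating a treatment effect with a continuous observed confounder.

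Positive results assume a known conditional law (Candès et al., 2018), smooth conditional laws (Robins et al., 2009; Neykov et al., 2021), or equicontinuous ones (Boeken et al., 2026).

### 2.2 Hidden confounders

Take a finite DAG on $V$ and a symmetric relation that marks pairs of nodes as confounded. Call a set *linked* if the relation, restricted to that set, is connected. The maximal linked subsets of a set are its *components*.

For disjoint $A,Y\subseteq V$, let $D$ consist of $Y$ and its ancestors in the graph from which $A$ has been deleted. A *hedge* is a pair $F_0\subsetneq F$ such that:

- $F_0$ is a component of $D$;
- $F$ is linked;
- every node of $F\setminus F_0$ has a child in $F$.

The effect of $A$ on $Y$ is identifiable if and only if there is no hedge (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). We will see that this criterion also settles a statistical question about models with no hidden confounders.

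## 3 Causal inference on time series: existing guarantees

We identify edges of the full time graph that differ by a time shift. A procedure reports a set of edges and leaves all others undecided.

**Problem:** *Given $\alpha\in(0,1)$, find a procedure that maps $(\mathbf X_1,\dots,\mathbf X_T)$ to a set of edges, for every $T$, such that in every model of the class:*

- *the probability of ever reporting a false edge is at most $\alpha$;*
- *almost surely, the output is the true edge set for all large $T$.*

We then say that the graph can be *certified*.

### 3.1 Methods that fit the mechanisms

Linear Granger causality (Granger, 1969) relies on a parametric model. TiMINo causality tests the residuals of fitted models. Constraint-based methods such as PCMCI (Runge et al., 2019) inherit the assumptions of their conditional independence test. The tests of Wieck-Sosa et al. (2025) and Shi and Shah (2026) allow flexible regression. They are asymptotically valid if the regressions converge fast enough and temporal dependence is suitably controlled.

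### 3.2 Limitations

No regression method is uniformly consistent over bounded measurable functions, so these guarantees do not answer the Problem for that class.

That Gaussian noise makes some tasks nearly parametric is known for density estimation (Kim, 2014), and Ren et al. (2022) exploit such noise in reinforcement learning. We know of no earlier characterization of the causal questions that it makes answerable.

## 4 Functional models with rough mechanisms

Fix $B>0$, and let $\gamma$ be the standard Gaussian measure in any dimension. Densities are taken with respect to $\gamma$ unless we say otherwise.

**Definition 1.** A *rough model* on a DAG is a system
$$X_v=f_v(X_{\mathbf{PA}(v)},E_v)+N_v,\qquad |f_v|\le B,$$
with measurable $f_v$. The $E_v$ are uniform on $[0,1]$, the $N_v$ are standard Gaussian, and all are independent. The model is *smooth additive* if each $f_v$ is a $C^\infty$ function of the parents alone. The *kernel* of $v$ is its conditional density
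$$k_v(x_v\mid x_{\mathbf{PA}(v)})=\int_0^1\exp\Big(x_vf_v(x_{\mathbf{PA}(v)},e)-\tfrac12f_v(x_{\mathbf{PA}(v)},e)^2\Big)\,de .$$

**Definition 2.** Let $L\subset\{0,1,\dots\}$ be finite and nonempty, with maximum $p$. A *rough TiMINo* with lags $L$ is a stationary process satisfying
$$X^i_t=f_i\big((\mathbf X_{t-\ell})_{\ell\in L},E^i_t\big)+N^i_t,\qquad i=1,\dots,d,\quad t>p,$$
as in Definition 1, with noise independent of the initial values. If $0\in L$, only the $X^j_t$ with $j<i$ may enter instantaneously. The edge $X^j_{t-\ell}\to X^i_t$ is *present* unless the kernel $k_i$ agrees almost everywhere with a function that does not depend on this argument.

Every choice of the $f_i$ has exactly one stationary law (Section 8.1). All densities are positive, so the kernels and the graph are always identifiable.

We measure errors in a weak norm. With $\rho(x)=e^{-|x|^2/4}$ and $s$ equal to twice the dimension of $x$, let
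$$\|h\|=\|h\rho\|_{H^{-s}},$$
where $H^{-s}$ is the usual Sobolev space. This norm controls $\int\psi h\,d\gamma$ for all $\psi$ with bounded derivatives up to order $s$. Thus $\|\hat k_i-k_i\|$ controls the error in predicting smooth statistics of an experiment that draws the parents from $\gamma$.

Consider two conditions on the lags.

- **(S)** No lag is a sum of two or more lags, repetitions allowed.
- **(P)** For some integer $g\ge2$, all lags are congruent modulo $g$ and none is divisible by $g$.

**Theorem 1.** *The graph of a rough TiMINo with lags $L$ and known bound $B$ can be certified for every $d$ if and only if (S) or (P) holds. More precisely:*

*(i) Under (S) there are estimators with $\mathbf E\|\hat k_i-k_i\|\le C\,T^{-1/2+\epsilon}$ for every $\epsilon>0$ and every model. The constant depends only on $\epsilon,d,B,L$.*

*(ii) Under (P) there are estimators with $\mathbf E\|\hat k_i-k_i\|\to0$, uniformly over all models with given $d,B,L$.*

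*(iii) If neither holds, then for all $d\ge d_0(L)$ there is a rough TiMINo with real-analytic kernels and exactly one edge, from a series $j$ to a series $i\ne j$, that cannot be detected. That is, for any $T$, a test that has level $\alpha$ over the smooth additive models with no edge from $j$ to $i$ rejects in this model with probability at most $\alpha$. If some lag is a sum of two lags, $d_0=3$ suffices.*

*Regarding (i).* Under (S), no candidate parent of a node is an ancestor of another. Their joint density is therefore a Gaussian mixture, whatever the mechanisms are. The exponent $1/2$ is optimal, since the class contains the Gaussian location model.

*Regarding (ii).* If (S) fails, the density of the parents can be rough. The proof uses long windows and splits their density according to the residue of $t$ modulo $g$.

*Regarding (iii).* Remote digits of an observed variable can act as a hidden common cause of its children. When both conditions fail, such causes can be chained together to imitate an edge.

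The next theorem shows that, for effects in a finite graph, this imitation is the only obstacle. Call two nodes *siblings* if they have a common parent. An intervention on $A$ replaces $f_w$, for $w\in A$, by given constants $m_w\in[-B,B]$ and keeps $N_w$. The *effect* on a nonempty set $Y$ disjoint from $A$ is the resulting density of $X_Y$, viewed as a function on $\mathbb R^V$.

**Theorem 2.** *Suppose we observe $n$ iid samples of all variables of a rough model on a known finite DAG, with $B$ known. Define hedges as in Section 2.2, with siblings marked as confounded.*

*(i) If there is no hedge, the effect of $A$ on $Y$ has an estimator whose expected error in $\|\cdot\|$ is at most $C_\epsilon n^{-1/2+\epsilon}$, for every $\epsilon>0$, uniformly over all rough models.*

*(ii) If there is a hedge, there is $c>0$ such that, for every $n$, every estimator has expected error at least $c$ in some smooth additive model.*

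*If $Y$ is a single node, both statements also hold in total variation.*

In particular, no intermediate polynomial rate occurs.

## 5 A practical method for order one

### 5.1 Certifying edges without regression

Let $d\ge2$. We now drop Definition 2 and assume only the following, for a known $\sigma>0$.

- **(N)** For every $t\ge1$, the conditional law of $\mathbf X_t$ given its past is the convolution of some law with $\mathcal N(0,\sigma^2I_d)$.

Fix $i$ and $j$, and let $Z_t$ be $\mathbf X_t$ without its $j$th coordinate. The edge $j\to i$ is *absent* if the law of $X^i_{t+1}$ given $\mathbf X_1,\dots,\mathbf X_t$ is a function of $Z_t$ alone, the same for all $t$.

For measurable functions $\varphi,\psi$ with values in $[-1,1]$, put
$$S_T=\frac1{T^2}\sum_{t,t'=1}^T\psi(X^i_{t+1},Z_t)\,\big(\varphi(X^j_t)-\varphi(X^j_{t'})\big)\,H(Z_t-Z_{t'}),$$
where
$$H(z)=\prod_{l=1}^{d-1}\frac{\sin(\Omega z_l)}{\pi z_l},\qquad \Omega=\frac{\sqrt{\log T}}{\sigma}.$$
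Density-weighted statistics of this kind are familiar from significance testing in regression (e.g. Delgado and González Manteiga, 2001). Under (N), a logarithmic bandwidth controls the bias for every mechanism. Define
$$\Theta_T(\alpha)=\Big(\frac\Omega\pi\Big)^{d-1}\frac{17\sqrt{\log(12/\alpha)}+2d}{\sqrt T}.$$

**Algorithm 1.**

1. **Input:** $\mathbf X_1,\dots,\mathbf X_{T+1}$ with $T\ge5$, the level $\alpha$, and $\sigma$.
2. Use a fixed enumeration of all pairs $(\varphi,\psi)$ of indicators of rational boxes.
3. For each $i,j$, compute $S_T$ for the first $\lceil\log T\rceil$ pairs.
4. **Output:** report $j\to i$ if $|S_T|>\Theta_T\big(\alpha/(d^2T^3)\big)$ for one of these pairs. Otherwise leave it undecided.

**Theorem 3.** *Under (N), the probability that Algorithm 1 ever reports an absent edge is at most $\alpha$. If the process is also a stationary ergodic Markov chain, then almost surely the output is the true edge set for all large $T$.*

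### 5.2 Weaknesses

(i) The Gaussian noise is an assumption, and we do not test it. The causal reading of the graph also requires that there are no hidden confounders.

(ii) The estimators in Theorems 1 and 2 minimize a distance over the whole model class. We make no claim about their computation. The constants are not optimized, and the threshold of Algorithm 1 depends exponentially on $d$.

(iii) Theorem 1(ii) gives no rate.

(iv) The undetectable model in Theorem 1(iii) uses the variables $E^i_t$. The theorem does not exclude tests with power against additive alternatives only.

## 6 Examples

We report no simulations. The following are direct applications of the theorems.

**Example 1: Lag sets.**

| Lags $L$ | Condition | Conclusion for rough TiMINos |
|---|---|---|
| $\{1\}$; $\{2,3\}$; $\{m,\dots,2m-1\}$ | (S) | certifiable, nearly parametric rate |
| $\{1,3\}$; $\{1,7\}$; $\{1,12\}$ | (P) | certifiable |
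| $\{0,1\}$; $\{1,\dots,p\}$ with $p\ge2$; $\{1,12,13\}$ | neither | not certifiable for $d\ge3$ |
| $\{1,3,8\}$ | neither | not certifiable for large $d$ |

**Example 2: An observed confounder.** In the graph $Z\to A\to Y$ with $Z\to Y$, the pair $\{Y\}\subsetneq\{A,Y\}$ is a hedge. This is the setting of Robins and Ritov (1997). Inserting an observed noisy mediator into any one of the three edges removes the hedge. The effect of $A$ on $Y$ then becomes estimable at rate $n^{-1/2+o(1)}$.

**Example 3: Panels.** Suppose we see iid copies of a short series in which every edge goes from time $t$ to $t+1$. Siblings are then simultaneous, so there are no hedges. Every effect in the sense of Theorem 2 is estimable at rate $n^{-1/2+o(1)}$, even if the mechanisms change over time.

## 7 Conclusions and future work

In fully observed models with bounded mechanisms and known Gaussian noise, giving up smoothness has a precise cost. For effects in finite graphs, it is the cost of confounding all siblings. For stationary time series, the graph remains certifiable in every dimension exactly under (S) or (P).

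Three questions remain open: (1) the optimal rate under (P); (2) a criterion for time series in which each pair has its own lag set; (3) the rates for noise densities of finite smoothness.

## 8 Appendix

Constants $C$ may change from line to line. They never depend on the mechanisms.

### 8.1 Analytic tools

Call a family of functions *smooth in* a group of variables if every partial derivative in these variables, including order zero, is bounded by $Ce^{C|\cdot|}$. The constant may depend on the order but not on the member of the family. Derivatives may be weak.

For a finite set $S$ of nodes, put $Q_S=\prod_{v\in S}k_v$. Definition 1 gives
$$k_v\ge e^{-B|x_v|-B^2/2},\qquad |\partial_{x_v}^rk_v|\le B^re^{B|x_v|}. \tag{1}$$
Hence $Q_S$ is smooth in all variables outside $\mathbf{PA}(S)=\bigcup_{v\in S}\mathbf{PA}(v)$.

We use three elementary facts.

- **(F1)** Integrating out a variable against $\gamma$ is bounded in $\|\cdot\|$. On $h\rho$ it acts as the projection onto $\rho$ in that variable, which is self-adjoint and bounded on $H^s$.
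- **(F2)** If $|h_\nu|\le Ce^{C|\cdot|}$, then $\|h_\nu\|\to0$ if and only if $h_\nu\to0$ weakly in $L^2(\gamma)$. For "if", the Fourier transforms of $h_\nu\rho$ are uniformly bounded and tend to zero pointwise, so dominated convergence applies. For "only if", test against smooth compactly supported functions.
- **(F3)** If $h$ is smooth in all variables, Sobolev interpolation gives $\|h\|_{L^2(\gamma)}\le C_\theta\|h\|^\theta$ for every $\theta\in(0,1)$.

Products and quotients are usually discontinuous in weak norms. The next lemma shows that they are almost Lipschitz when the two factors are rough in different variables. Its first half is a form of compensated compactness (Murat, 1978). Its second half uses the commutator argument behind Gårding's inequality.

**Lemma 1.** *Split the variables as $(x,y)$. Let $\Delta$ be smooth in $x$. Let $R$ be smooth in $y$, with $R\ge e^{-C(1+|\cdot|)}$. Then for every $\theta\in(0,1)$,*
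$$\|R\Delta\|\le C_\theta\|\Delta\|^\theta\qquad\text{and}\qquad\|\Delta\|\le C_\theta\|R\Delta\|^\theta .$$

**Proof.** Let $|\cdot|_{a,b}$ be the norm with Fourier weight $(1+|\xi|^2)^{a/2}(1+|\eta|^2)^{b/2}$, where $\xi,\eta$ are dual to $x,y$. Then
$$|\cdot|_{-s,-s}\le\|\cdot\|_{H^{-s}}\le|\cdot|_{0,-s},\qquad \|\cdot\|_{H^s}\le|\cdot|_{s,s}.$$
The function $\tilde\Delta=\Delta\rho$ satisfies $|\tilde\Delta|_{m,0}\le C_m$ for every $m$.

For $r\ge1$, take a smooth cutoff $0\le\chi\le1$ that equals $1$ on the ball of radius $r$ and vanishes outside radius $r+1$, with derivative bounds independent of $r$. Put $R_r=\chi R+1-\chi$. With $\Gamma=e^{Cr}$,
$$R_r\ge1/\Gamma,\qquad|\partial_y^\beta R_r|\le\Gamma\ \ (|\beta|\le s),\qquad\|(R-R_r)\tilde\Delta\|_{L^2}\le Ce^{-r^2/8}.$$

*Multiplication.* Multiplication by $R_r$ has norm at most $C\Gamma$ for $|\cdot|_{0,s}$, and by duality for $|\cdot|_{0,-s}$. Interpolating $|\tilde\Delta|_{0,-s}$ between $|\tilde\Delta|_{-s,-s}$ and $|\tilde\Delta|_{m,-s}$ gives
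$$\|R\Delta\|\le C_m\Gamma\,\|\Delta\|^{m/(m+s)}+Ce^{-r^2/8}. \tag{2}$$

*Division.* For $\lambda\in(0,1]$ let $\Lambda=(1-\lambda^2\nabla_y^2)^{s/2}$. This is a differential operator because $s$ is even. Every term of the commutator $[\Lambda,R_r]$ contains a derivative of $R_r$, and with it a spare factor $\lambda$. So $[\Lambda,R_r]\Lambda^{-1}$ has norm at most $C_0\lambda\Gamma$ on $L^2$, for some $C_0\ge1$.

Choose $\lambda=1/(2C_0\Gamma^2)$ and put $u=\Lambda^{-1}\tilde\Delta$. Then
$$\langle R_r\tilde\Delta,\Lambda^{-1}u\rangle=\langle u,\Lambda R_r\Lambda^{-1}u\rangle\ge\frac{\|u\|_{L^2}^2}{2\Gamma}.$$
The left side is at most $\|R_r\tilde\Delta\|_{H^{-s}}\|\Lambda^{-1}u\|_{H^s}$. For $m>s$, interpolation and $|u|_{m,0}\le|\tilde\Delta|_{m,0}$ give
$$\|\Lambda^{-1}u\|_{H^s}\le\lambda^{-s}|u|_{s,0}\le C_m\lambda^{-s}\|u\|_{L^2}^{1-s/m}.$$
Also $\|\Delta\|\le|\tilde\Delta|_{0,-s}\le\|u\|_{L^2}$. Therefore
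$$\|\Delta\|^{1+s/m}\le C_m\Gamma^{2s+1}\big(\|R\Delta\|+e^{-r^2/8}\big). \tag{3}$$

In (2) or (3), let $\delta$ be the norm on the right. If $0<\delta<1$, take $r^2=1+8\log(1/\delta)$. Then $\Gamma$ grows more slowly than any power of $1/\delta$, and a large $m$ gives the claim. If $\delta=0$, let $r\to\infty$. The case $\delta\ge1$ is trivial because all the norms are bounded. $\square$

**Lemma 2.** *Let $Z_1,\dots,Z_n$ have a common density $\pi\le Ce^{C|\cdot|}$. Suppose $\operatorname{Var}\sum_tG(Z_t)\le Cn\operatorname{Var}G(Z_1)$ for all square-integrable $G$. Then there is an estimator with $\mathbf E\|\hat\pi-\pi\|\le C_\epsilon n^{-1/2+\epsilon}$ for every $\epsilon>0$. It can be chosen inside any given class that contains $\pi$.*

**Proof.** Write $d\gamma=c^{-1}\rho^2dx$, and define an element of $H^{-s}$ by
$$\hat\pi\rho=\frac cn\sum_t\mathbf 1\{|Z_t|\le r\}\,\rho(Z_t)^{-1}\delta_{Z_t}.$$
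Its mean is $\pi\rho$ restricted to the ball of radius $r$, so the bias is at most $Ce^{-r^2/8}$. Point masses have a constant finite $H^{-s}$ norm. Applying the variance assumption in an orthonormal basis bounds the variance by
$$Cn^{-1}\int_{|x|\le r}\pi\,dx\le Ce^{Cr}/n.$$
Take $r^2=4\log n$. Finally, choose from a countable dense subset of the class an element whose distance to $\hat\pi$ is within $1/n$ of the infimum. $\square$

Lemma 2 applies to windows of fixed length in a rough TiMINo. Indeed, by (1), the density of $p$ consecutive vectors given the past has a fixed positive lower bound. Doeblin's theorem then gives a unique stationary law and geometrically decaying $\phi$-mixing coefficients, uniformly over models. The variance bound follows from the inequality $|\mathrm{Corr}|\le2\sqrt\phi$ of Ibragimov (1962). For $p=0$ the vectors are iid.

### 8.2 Upper bounds

**Proof of Theorem 2(i).** We show that each step of the identification algorithm of Tian and Pearl is stable. Call $S\subseteq V$ *stable* if, for every $\theta\in(0,1)$ and any two rough models,
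$$\|Q_S-Q'_S\|\le C_\theta\|Q_V-Q'_V\|^\theta .$$
Both $V$ and $\emptyset$ are stable. There are three rules.

(a) *If $S$ is stable and $v\in S$ has no child in $S$, then $S\setminus\{v\}$ is stable.* Integrate out $x_v$ and use (F1).

(b) *Let $S_1,S_2$ be disjoint and have no common parent. If two of $S_1$, $S_2$, $S_1\cup S_2$ are stable, so is the third.* We have
$$Q_{S_1\cup S_2}-Q'_{S_1\cup S_2}=Q_{S_2}(Q_{S_1}-Q'_{S_1})+Q'_{S_1}(Q_{S_2}-Q'_{S_2}).$$
Lemma 1 applies to the first term with $y=x_{\mathbf{PA}(S_1)}$, and to the second with $y=x_{\mathbf{PA}(S_2)}$. Its two inequalities give the rule.

(c) *The components of a stable set $S$ are stable.* We use induction on $|S|$. Let $v$ be last in $S$ in a topological order. The components of $S$ that do not contain $v$ are components of $S\setminus\{v\}$. They are stable by (a) and induction. Distinct components have no common parent, so by (b) their union is stable. By (b) again, so is the remaining component.

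Let $F_0$ be a component of $D$, and let $F$ be a minimal stable set containing it. By (c), $F$ is linked. By (a), every node of $F\setminus F_0$ has a child in $F$. As there is no hedge, $F=F_0$. Thus all components of $D$ are stable, and by (b) so is $D$.

The effect equals
$$\int Q_D\prod_{w\in A}e^{m_wx_w-m_w^2/2}\;d\gamma(x_{V\setminus Y}). \tag{4}$$
By Lemma 1 and (F1), the effects in two models differ by at most $C_\theta\|Q_V-Q'_V\|^\theta$. Fit a rough model by Lemma 2 and report its effect. Jensen's inequality gives the rate.

If $Y$ is one node, the effect is a mixture of its kernel over the parents, and is smooth by (1). Then (F3) gives the bound in total variation. $\square$

**Proof of Theorem 1(i).** Condition (S) excludes $0\in L$. Fix $t>2p$, and let $P$ be the set of all nodes at times $t-\ell$, $\ell\in L$. A directed path between two nodes of $P$ would express one lag as another lag plus at least one more. By (S) there is no such path, even if all candidate edges are present.

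Hence $X_P=M+N_P$, where $M$ is bounded and independent of $N_P$. The density of $X_P$ is
$$R(y)=\mathbf E\,e^{M\cdot y-|M|^2/2}.$$
It is smooth and has the lower bound required in Lemma 1.

The density of $(X^i_t,X_P)$ is $\pi=k_iR$. For two models,
$$R\,(k_i-k_i')=(\pi-\pi')-k_i'\,(R-R').$$
By (F1), $\|R-R'\|\le C\|\pi-\pi'\|$. Apply the first inequality of Lemma 1 to the last term, with the roles of the two groups of variables exchanged. Then apply the second inequality to the left side. This gives $\|k_i-k_i'\|\le C_\theta\|\pi-\pi'\|^\theta$ for all $\theta<1$. Lemma 2 finishes the proof. $\square$

**Proof of Theorem 1(ii).** By stationarity we may index time from $1-p$. Let $\pi_n$ be the density of $(\mathbf X_{1-p},\dots,\mathbf X_n)$. By Lemma 2, minimum distance estimation is uniformly consistent for the metric $\sum_n2^{-n}\min(1,\|\pi_n-\pi_n'\|)$. By (F2), it therefore suffices to prove the following claim.

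*If two sequences of models satisfy $\pi_n-\pi'_n\to0$ weakly for every $n$, then $k_i-k_i'\to0$ weakly.*

Let $K_t$ be the product of the $d$ kernels at time $t$. For a finite set $S$ of positive times put $Q_S=\prod_{t\in S}K_t$, and let $Q_n=Q_{\{1,\dots,n\}}$. Then $\pi_n=\pi_0Q_n$.

From any subsequence, extract a further one along which all $Q_S$, all $\pi_n$ and their primed versions converge weakly. Denote the limits by bars. They inherit the pointwise bounds and the smoothness of the sequences. Each $\bar K_t$ is a time shift of one function $\bar K$. Since $k_i$ is a marginal of $K_t$, it is enough to show that $\bar K=\bar K'$.

*Step 1: The limits factorize.* Let $S^c$ be the part of $S$ in the residue class $c$ modulo $g$, and fix $\ell\in L$. The function $Q_{S^c}$ is smooth except in the variables at times congruent to $c-\ell$. These exceptional sets are disjoint for different $c$.

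If two factors $U,W$ have disjoint exceptional sets, Lemma 1 and (F2) apply to both terms of
$$UW-\bar U\bar W=W(U-\bar U)+\bar U(W-\bar W),$$
so $UW\to\bar U\bar W$ weakly. By induction,
$$\bar Q_S=\prod_{c}\bar Q_{S^c}. \tag{5}$$

*Step 2: A formula for $\bar K$.* The $\bar Q_n$ are consistent densities. They define a law $\mu$ on sequences, with one-step conditional densities $h_t=\bar Q_t/\bar Q_{t-1}$. The bounds on $Q_t/Q_{t-1}$ from (1) pass to the limit, so
$$|\log h_t|\le C(1+|x_t|). \tag{6}$$

For $n>p$, let $m=n-p-1$. Split the times in $(m,n]$ into the set $J$ of those congruent to $n$ and the set $I$ of the others. Put $S=\{1,\dots,m\}\cup J$.

By (5), $h_t$ is the ratio of two consecutive limits within the residue class of $t$. Each $S^c$ is an initial segment of its class. These ratios therefore telescope to
$$\bar Q_S=\bar Q_m\prod_{t\in J}h_t .$$

No lag is divisible by $g$, so no time in $J$ is a parent time of a time in $S$. In every model, therefore,
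$$\int Q_S\,d\gamma(x_{J\setminus\{n\}})=Q_mK_n.$$
The two factors on the right involve disjoint variables, so their product converges weakly to $\bar Q_m\bar K_n$. Dividing by $\bar Q_m$ gives a version of the g-formula of Robins (1986):
$$\bar K_n=\int\prod_{t\in J}h_t\;d\gamma(x_{J\setminus\{n\}}). \tag{7}$$
The same holds for the primed sequence.

*Step 3: The conditional densities merge.* This step is the merging argument of Blackwell and Dubins (1962). Write $x_{\rm in}=(x_{1-p},\dots,x_0)$. By stationarity, $\pi_0$ is an average of $p$-step transition densities, so $|\log\pi_0|\le C(1+|x_{\rm in}|)$. It follows that
$$|\log(\bar\pi_n/\bar Q_n)|\le C(1+|x_{\rm in}|),$$
with $C$ independent of $n$, and likewise for the primed limits.

By assumption $\bar\pi_n=\bar\pi_n'$. The positive $\mu$-martingale $\bar Q'_n/\bar Q_n$ is thus bounded away from $0$ and $\infty$ along almost every path. It converges to a positive finite limit, and so $h'_t/h_t\to1$ $\mu$-almost surely.

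Integrating the difference of the two versions of (7) against $\bar Q_m$ gives
$$\int|\bar K-\bar K'|\,d\gamma\le\mathbf E_\mu\left[\,\Big|1-\prod_{t\in J}\frac{h_t'}{h_t}\Big|\;\prod_{t\in I}\frac1{h_t}\right].$$
As $n\to\infty$, the first factor tends to zero almost surely. By (6), and since $|I|+|J|=p+1$, both factors have moments of every order that are bounded in $n$. So the right side tends to zero. The left side does not depend on $n$, and hence $\bar K=\bar K'$. $\square$

**Certification under (S) or (P).** Choose increasing $T_m$ such that, in every model, the estimators based on $T_m$ observations satisfy $\max_i\|\hat k_i-k_i\|\le1/m$ with probability at least $1-\alpha2^{-m}$. Before $T_1$, report nothing. For $T_m\le T<T_{m+1}$, report an edge into series $i$ if this $\hat k_i$ has distance greater than $1/m$ from the set of kernels without that edge.

A false report requires one of the error bounds to fail, which has probability at most $\alpha$. Almost surely, only finitely many of them fail. A kernel with the edge has positive distance from the kernels without it, because a vanishing distributional derivative is preserved under convergence in $\|\cdot\|$. So the output is eventually correct. $\square$

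### 8.3 Lower bounds

The next lemma adapts the use of remote digits by Robins and Ritov (1997) and Shah and Peters (2020).

**Lemma 3.** *On a finite DAG, let $U_1,\dots,U_r$ be hidden independent uniform variables on $[0,1]$, with $U_e$ attached to a node $z(e)$. Let $X_v=f_v+N_v$, where $f_v$ is a measurable function, bounded by $B$, of the parents of $v$ and the hidden variables attached to them. Let $Q_S(x;u)$ be the product of kernels given $U=u$. Then there are smooth additive models on the same DAG, with bound $B$, whose $Q_S$ converge weakly to $\mathbf E\,Q_S(x;U)$ for all $S$.*

**Proof.** Extend each $f_v$ periodically in $u$. By mollification and dominated convergence, we may assume that it is smooth.

Substitute $u_e=\nu^ex_{z(e)}$ for $e=1,\dots,r$. This gives a smooth additive model for each $\nu$. The Fourier series of $Q_S(x;u)$ in $u$ converges uniformly for $x$ in compact sets. After the substitution, each nonconstant term oscillates in $x$ with a frequency that tends to infinity with $\nu$. By the Riemann–Lebesgue lemma, only the constant term survives in the weak limit. The tails are controlled by (1). $\square$

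Private randomness $E_v$ is covered by Lemma 3 whenever $v$ has a parent to which it can be attached.

*A family of kernels.* Put $z=e^{Bx/4}$. Any polynomial in $z$ of degree at most four, with nonnegative coefficients and $\gamma$-integral one, is the density of $M+N$ for some $M$ with values in $\{0,B/4,\dots,B\}$.

Let $P_2,P_3$ be the orthogonal polynomials of degrees two and three for the law of $z$ under $\gamma$. Consecutive orthogonal polynomials have no common zero. Put
$$b=(1+z)^3,\qquad a=\delta\,(P_2+\mathrm iP_3),\qquad\tau=a/b.$$
Here $\delta>0$ is so small that $b+\operatorname{Re}(\zeta a)$ has nonnegative coefficients for all complex $|\zeta|\le1$. Then $|\tau|\le1$. Since $\tau$ has no zero for $z\in[0,\infty]$, also $|\tau|\ge\kappa$ for some $\kappa>0$.

Let $c_0$ be the multiple of $1+z$ with $\int c_0b\,d\gamma=1$. Let $c_1\neq0$ have degree one and satisfy $\int c_1b\,d\gamma=0$. Scale it so that $c_0\pm c_1$ have nonnegative coefficients. Since $a$ is orthogonal to $c_0$ and $c_1$,
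$$q_\eta\cdot\big(1+\operatorname{Re}(\zeta\tau)\big),\qquad\text{where } q_\eta=(c_0+\eta c_1)\,b, \tag{8}$$
is an admissible kernel for all $\eta\in[-1,1]$ and $|\zeta|\le1$. Both parameters may depend on the parents and on the hidden variables attached to them. We regard all these polynomials as functions of $x$.

The following is a noisy version of the parity constructions of Shpitser and Pearl (2006) and Evans (2021).

**Lemma 4.** *Let $\emptyset\ne F_0\subseteq F$, where $F$ is linked by the sibling relation and each node of $F\setminus F_0$ has a child in $F$. For every sufficiently small $\varepsilon>0$ there are functions $\zeta_w$, $w\in F$, of the parents of $w$ and of hidden variables attached to them, with $|\zeta_w|\le1$ and*
$$\mathbf E\prod_{w\in S}\big(1+\operatorname{Re}(\zeta_w\tau(x_w))\big)=\begin{cases}1+\varepsilon\operatorname{Re}\prod_{w\in F_0}\tau(x_w),&S=F,\\[2pt]1,&S\subsetneq F.\end{cases}$$
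*The expectation is over the hidden variables.*

**Proof.** Orient a spanning tree of the sibling relation on $F$. For each tree edge $e$, attach a variable $\omega_e$, uniform on the unit circle, to a common parent of its ends. Choose a child $\mathrm{ch}(u)\in F$ for each $u\in F\setminus F_0$. Set
$$\zeta_w=\prod_{e\text{ leaves }w}\omega_e\ \prod_{e\text{ enters }w}\bar\omega_e\ \prod_{u:\,\mathrm{ch}(u)=w}\frac{\kappa}{\tau(x_u)} .$$

Each factor in the lemma is $1+\frac12\zeta_w\tau+\frac12\overline{\zeta_w\tau}$. Expand the product, letting nodes outside $S$ contribute the term $1$. Averaging over $\omega_e$ kills a term unless both ends of $e$ contribute the same one of the three types. So all nodes of $F$ contribute the same type.

For $S\subsetneq F$, only the term $1$ remains. For $S=F$, the factors $\tau(x_u)$ with $u\notin F_0$ cancel, and we obtain the formula with $\varepsilon=2^{1-|F|}\kappa^{|F\setminus F_0|}$. Scaling one $\zeta_w$ gives any smaller $\varepsilon$. $\square$

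**Proof of Theorem 2(ii).** Let $F_0\subsetneq F$ be a hedge. We build two models with hidden variables that have the same observed law and different effects.

*Carrying a signal to $Y$.* Choose a child $\mathrm{nx}(w)\in D$ for each $w\in D\setminus Y$. Let $W\subseteq D$ consist of all nodes visited by starting in $F_0$ and following these choices until $Y$ is reached. Put $t_w=a$ for $w\in F_0$, and $t_w=b$ for $w\in W\setminus F_0$.

There are real functions $\psi_w$ with $|\psi_w|\le1$ and
$$\int\psi_wc_0t_w\,d\gamma=0,\qquad\lambda_w:=\int\psi_wc_1t_w\,d\gamma>0. \tag{9}$$
For $t_w=b$, this holds because $c_0b$ and $c_1b$ are linearly independent. For $t_w=a$, it holds because $c_0P_2,c_1P_2,c_0P_3,c_1P_3$ are linearly independent, as $P_2$ and $P_3$ are coprime.

For $w\in W$, let $\eta_w$ be the product of $\psi_u(x_u)$ over those $u\in W\setminus Y$ with $\mathrm{nx}(u)=w$. An empty product is $1$. For $w\in F\setminus W$, let $\eta_w=0$.

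*The two models.* Nodes in $F\cup W$ use the kernel (8) with parameter $\eta_w$. Each of them has a parent. All other nodes have $f_w=0$. In the first model, take the $\zeta_w$ from Lemma 4 for $(F_0,F)$. In the second, take them from Lemma 4 for $(F_0,F_0)$, with the same $\varepsilon$. All remaining $\zeta_w$ are zero.

Both models have the observed density
$$\prod_{w\in F\cup W}q_{\eta_w}(x_w)\cdot\Big(1+\varepsilon\operatorname{Re}\prod_{w\in F_0}\tau(x_w)\Big).$$
We have $F\not\subseteq D$, because $F$ is linked and strictly contains a component of $D$. By Lemma 4, the last factor is therefore missing from $\mathbf EQ_D$ in the first model, and present in the second.

Test the difference of the two effects (4) against $\prod_{y\in Y\cap W}\psi_y(x_y)$. The variables outside $W$ integrate to one, which leaves
$$\varepsilon\operatorname{Re}\int\prod_{w\in W}\big((c_0+\eta_wc_1)t_w\big)(x_w)\prod_{y\in Y\cap W}\psi_y(x_y)\,d\gamma=\varepsilon\prod_{w\in W}\lambda_w>0.$$
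For the equality, integrate in reverse topological order. By (9), node $w$ yields $\lambda_w\eta_w$, and $\eta_w$ supplies the test functions for the nodes that feed into $w$. So the two effects are at a distance $\delta_0>0$.

*Conclusion.* Lemma 3 gives two sequences of smooth additive models. For fixed $n$, their $n$-sample densities converge weakly to the same limit. By (F2), their effects converge in norm to the two effects above.

Consider the event that a given estimator is within $\delta_0/2$ of the first effect. Its probability has the same limit along both sequences. The lower limit of the sum of the two risks is therefore at least $\delta_0/2$, and $c=\delta_0/5$ works. For a single outcome, (F3) gives convergence of the effects in total variation, and the same argument applies. $\square$

**Proof of Theorem 1(iii).** We first construct a finite DAG $G_0$ whose nodes carry times and whose edges have lags in $L$. It will contain a linked set $F\supseteq F_0=\{u,v\}$ such that:

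- each node of $F\setminus F_0$ has a child in $F$;
- $u$ has no child;
- the time of $v$ minus the time of $u$ is in $L$.

If $\ell_3=\ell_1+\ell_2$ for three lags, place $u$ at time $-\ell_1$, $v$ at time $0$, and a common parent at time $-\ell_3$. Take $F=F_0$. This uses three nodes and covers the case $0\in L$.

Now assume $0\notin L$. Let $L_j$ be the set of sums of $j$ lags, with $L_0=\{0\}$. Since (S) fails, $|L|\ge2$, and there are lags with
$$\ell^*=\ell_1+\dots+\ell_{k+1},\qquad k\ge1.$$
Since (P) fails, the greatest common divisor of the differences of lags divides every lag. So a lag is a sum of $m$ such differences, for some $m\ge1$. This means $L_m\cap L_{m+1}\neq\emptyset$, and hence $L_j\cap L_{j+1}\ne\emptyset$ for all $j\ge m$.

Call two integers *neighbours* if their difference is a difference of two lags. The set $\Sigma=L_0\cup\dots\cup L_{m+k}$ is connected under this relation, for three reasons:

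- Each $L_j$ is connected, by changing one summand at a time.
- $L_j$ is joined to $L_{j+k}$, because $\ell_1+\dots+\ell_k=\ell^*-\ell_{k+1}$.
- Consecutive sets among $L_m,\dots,L_{m+k}$ intersect.

Let $F$ contain one node at time $-r$ for each $r\in\Sigma$, and let $v$ be the node at time $0$. From each of these nodes other than $v$, draw an edge to a later one by deleting a summand of $r$. Add to $F$ a further node $u$ at time $-\ell_1$.

Two nodes at neighbouring times can be given a new common parent with both lags in $L$. Doing this along a spanning tree makes $F$ linked, and completes $G_0$.

Give the nodes of $F$ the kernels (8), with $\eta=0$ and with $\zeta_w$ from Lemma 4. Give the other nodes $f=0$. In the observed law, the nodes other than $u,v$ are mutually independent and independent of $(X_u,X_v)$. This pair has density
$$q_0(x_u)\,q_0(x_v)\,\big(1+\varepsilon\operatorname{Re}(\tau(x_u)\tau(x_v))\big).$$
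By (8) with $\zeta=\varepsilon\tau(x_u)$, this is the law of a rough model with analytic kernels and the single edge $u\to v$. The edge is present. Indeed, the interaction term has mean zero in $x_u$ under $q_0$, and it does not vanish identically because $P_2$ and $P_3$ are not proportional. By Lemma 3, the same law is a weak limit of smooth additive models on $G_0$, in which $u$ has no child.

Assign a separate series to each node of $G_0$, in a topological order with $u$ before $v$. Let any further series be independent Gaussian white noise. The time shifts of $G_0$ are disjoint. Filling them with iid copies turns each of the above models into a rough TiMINo with lags $L$.

The first $T$ observations are a function of finitely many copies and of the additional white noise. For any test, the rejection probabilities in the approximating null models therefore converge to the rejection probability in the one-edge model. That probability is thus at most $\alpha$.

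A certifying procedure would give level-$\alpha$ tests whose power against this model tends to one. So none exists, which completes the proof of Theorem 1. $\square$

### 8.4 The explicit test

**Proof of Theorem 3.** Write $\varphi_t=\varphi(X^j_t)$ and $\psi_t=\psi(X^i_{t+1},Z_t)$. For $k=0,1$ define
$$A_k(\omega)=\frac1T\sum_t\psi_t\varphi_t^k\,e^{\mathrm i\omega\cdot Z_t},\qquad B_k(\omega)=\frac1T\sum_t\varphi_t^k\,e^{\mathrm i\omega\cdot Z_t}.$$
Then
$$S_T=(2\pi)^{1-d}\int_{[-\Omega,\Omega]^{d-1}}\big(A_1\overline{B_0}-A_0\overline{B_1}\big)\,d\omega .$$
Obtain $A_k^\circ,B_k^\circ$ by replacing the $t$th summand by its conditional expectation given $\mathbf X_1,\dots,\mathbf X_{t-1}$. Let $S_T^\circ$ be the corresponding integral over all of $\mathbb R^{d-1}$.

*Outside the box.* We have $|A_k^\circ|\le1$, and (N) gives $|B_k^\circ|\le e^{-\sigma^2|\omega|^2/2}$. For $T\ge5$, the contribution to $S_T^\circ$ from outside the box is therefore at most
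$$2d\,(2\pi\sigma^2)^{(1-d)/2}\,T^{-1/2}\le2d\,(\Omega/\pi)^{d-1}T^{-1/2}.$$

*Inside the box.* Work in $L^2$ of the uniform distribution on the box. Each $T(B_k-B_k^\circ)$ is a martingale with increments of norm at most $2$. Each $T(A_k-A_k^\circ)$ is a sum of two such martingales, obtained by conditioning first on time $t$ and then on time $t-1$.

A Hilbert-space martingale with $T$ such increments exceeds $T\delta$ in norm with probability at most $2e^{-T\delta^2/8}$ (Pinelis, 1994, Theorem 3.5). Take $\delta^2=8\log(12/\alpha)/T$. With probability at least $1-\alpha$, none of the six martingales exceeds $T\delta$. The error inside the box is then at most $6\delta(\Omega/\pi)^{d-1}$. Since $6\sqrt8<17$,
$$\mathbf P\big(|S_T-S_T^\circ|>\Theta_T(\alpha)\big)\le\alpha. \tag{10}$$

*Absent edges.* Let $\bar p(x,z)$ be the average over $t\le T$ of the conditional Lebesgue densities of $(X^j_t,Z_t)$ given the past. Put $m_k(z)=\int\varphi(x)^k\bar p(x,z)\,dx$. These functions are integrable, and bounded by (N).

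If the edge is absent, then $\mathbf E[\psi_t\mid\mathbf X_1,\dots,\mathbf X_t]=r(Z_t)$ for one bounded function $r$. So $B_k^\circ$ and $A_k^\circ$ are the Fourier transforms of $m_k$ and $rm_k$. Plancherel's identity gives
$$S_T^\circ=\int(rm_1m_0-rm_0m_1)\,dz=0 .$$
The levels used by Algorithm 1, summed over all times, edges and pairs, total less than $\alpha$. With (10), this proves the first claim.

*Present edges.* By the Borel–Cantelli lemma, almost surely only finitely many of the bounds (10) used by the algorithm fail. The thresholds tend to zero. For a stationary ergodic chain, the ergodic theorem and dominated convergence in $\omega$ give, almost surely,
$$S_T^\circ\to\mathbf E\big[\psi_t\,(\varphi_t-\mathbf E[\varphi_t\mid Z_t])\,p_Z(Z_t)\big],$$
where $p_Z>0$ is the Lebesgue density of $Z_t$.

Suppose this limit vanishes for all pairs of indicators of rational boxes. Then $\mathbf E[\varphi_t\mid X^i_{t+1},Z_t]=\mathbf E[\varphi_t\mid Z_t]$ for all such $\varphi$. So $X^j_t$ and $X^i_{t+1}$ are independent given $Z_t$, and the edge is absent. Every present edge thus has a nonzero limit for some pair, and is reported for all large $T$. $\square$

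## References

- W. Bergsma (2004). Testing conditional independence for continuous random variables. EURANDOM report.
- D. Blackwell and L. Dubins (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- P. Boeken, E. Skapinakis, K. Genin and J. Mooij (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
- E. Candès, Y. Fan, L. Janson and J. Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
- M. Delgado and W. González Manteiga (2001). Significance testing in nonparametric regression based on the bootstrap. *Ann. Statist.* 29.
- R. Evans (2021). Dependency in DAG models with hidden variables. *UAI*.
- C. Granger (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.
- Y. Huang and M. Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*.
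- I. Ibragimov (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.
- A. Kim (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.
- F. Murat (1978). Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa* 5.
- M. Neykov, S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.
- J. Peters, D. Janzing and B. Schölkopf (2012). Causal inference on time series using structural equation models. arXiv:1207.5136.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- T. Ren, T. Zhang, C. Szepesvári and B. Dai (2022). A free lunch from the noise: provable and practical exploration for representation learning. *UAI*.
- J. Robins (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.
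- J. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- J. Runge, P. Nowack, M. Kretschmer, S. Flaxman and D. Sejdinovic (2019). Detecting and quantifying causal associations in large nonlinear time series datasets. *Sci. Adv.* 5.
- R. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- J. Shi and R. Shah (2026). Conditional independence testing in time series. arXiv:2609.20772.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.
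- M. Wieck-Sosa, M. Haddad and A. Ramdas (2025). Conditional independence testing with a single realization of a multivariate nonstationary nonlinear time series. Preprint.
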